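# Density Stabilization of Nonholonomic Agents That Cannot Tell Moving Neighbors from Motionless Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study a swarm of nonholonomic agents that alternate between diffusing and standing still in order to cover a domain according to a bounded target density. Elamvazhuthi and Berman stabilized such a swarm with switching rates that respond to the local density of the *motionless* agents. We ask what happens when the measurement also includes the moving agents, with a weight $\alpha>0$. The value $\alpha=1$ describes agents that cannot tell the two kinds of neighbor apart. For the mean-field PDE with pointwise sensing, we construct a Lyapunov functional and show that if $\alpha\le1$, then the total density converges to the target, for all gains and on every bounded connected domain. The remaining results on this feedback assume an ultracontractive diffusion, as on a compact manifold, and rates that are piecewise linear near zero. The bound $\alpha\le1$ is sharp: for each $\alpha>1$, every target is unstable at high gain. For $\alpha=1$, a swarm that is not already at rest on the target comes to rest if and only if the essential infimum of the target is zero. For $\alpha\le 1$ and an initial motionless density below the target, we determine when the moving density decays like $1/t$ and find the exact constant. We also give a different feedback of the total density that brings the swarm to rest on every bounded target when the diffusion is ultracontractive.

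**Index Terms:** Mean-field control, hypoelliptic operators, swarms, semilinear PDE, absolute stability.

## I. INTRODUCTION

Mean-field models describe a large swarm by its density, and they turn the design of identity-free control laws into a stabilization problem for a deterministic equation [2]. A basic example is coverage, in which the swarm must spread over a domain according to a target probability density. If the agents measure the density around them, they can be made to stop as the target is reached. Feedback laws of this kind have been constructed for Markov chains [3] and for velocity-controlled agents [4], [5]. Limits on what the agents can measure have also received attention, including noisy counts on a graph [6] and controllers restricted to be differential operators [7].

Elamvazhuthi and Berman [1] proposed a strategy that needs no density gradients and applies to nonholonomic agents and to targets with disconnected support. Each agent either diffuses or stands still. A moving agent may stop where the density of motionless agents is below the target, and a motionless agent may restart where it is above the target. They proved global asymptotic stability in $L^1$ on compact manifolds, and for the Laplacian on regular Euclidean domains. Their proof rests on a monotonicity property: the error of the motionless density never increases at any point.

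This strategy requires each agent to decide which of its neighbors are moving, and a proximity count does not supply that information. The issue is visible in [1] itself. The rates displayed for the simulations [1, Sec. V-B] use a density estimate summed over *all* agents. Read literally, they correspond to a different PDE from the one that is analyzed, and the monotonicity property fails for that PDE. It is therefore natural to ask whether the strategy survives when moving neighbors are counted. We let a moving neighbor count as $\alpha$ motionless ones. The analysis in [1] is the case $\alpha=0$, and a sensor that ignores motion is the case $\alpha=1$.

Against this background, we make the following **main contributions**. Items 2–4 assume that the diffusion is ultracontractive, which holds in both settings of [1]. Items 2 and 3 also assume that the rates are piecewise linear near zero. We write $s$ for the fraction of the domain on which the target is positive.

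1. **Stability for $0<\alpha\le1$.** The total density converges to any bounded target from any bounded initial state. No restriction on the gains and no boundary regularity are needed. The swarm comes to rest if $\alpha<1$ or if the target has essential infimum zero (Theorem III.7).
2. **The residual motion.** Suppose the swarm does not start at rest on the target. If $\alpha=1$ and the target is bounded away from zero, a positive fraction of the swarm remains in motion (Theorem IV.3). If $0<\alpha\le1$, $\alpha s<1$, and the initial motionless density does not exceed the target, then the moving density is asymptotic to $1/(k_1(1-\alpha s)t)$, where $k_1$ is the stopping gain (Theorem IV.6).
3. **Sharpness of $\alpha=1$.** For $\alpha>1$, every target is unstable when the restart gain is large, and it is unstable at all gains if $\alpha s>1$. If $\alpha s<1$, small gains still stabilize it (Section V).
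4. **A remedy.** Another feedback of the total density, with bounded rates, brings the swarm to rest on every bounded target, with finite mean time in motion (Proposition IV.7).

Contributions 1 and 2 show that when $\alpha=1$, the targets on which the swarm stops are exactly those that violate the positive lower bound required by the non-interacting strategy of [1]. All results concern the mean-field PDE with pointwise sensing.

Related two-state systems occur in other fields. Switching driven by the total density is used to model aggregation in [8]. The closest Lyapunov analysis that we know is that of Latos, Morita and Suzuki [9]. There, both species diffuse, the reaction is a function of the total density plus a linear term, and orbits are compact. Here one species is immobile, the target is only measurable, and both rates vanish at equilibrium. Our functional is modeled on the Lur'e function of the Popov criterion [10] and on the energy of a strongly damped wave equation [11]. The additional observation is that the state dependence of the gain contributes a term with a favorable sign. Decay like $1/t$ is familiar from the mean-field theory of critical sandpiles [12]. We prove it, with its constant, for the spatially inhomogeneous system.

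Section II collects notation and facts about the diffusion. Section III proves stability for $\alpha\le1$, Section IV analyzes the residual motion, and Section V treats $\alpha>1$. Section VI applies the results to the examples of [1].

## II. NOTATION

Let $\Omega$ be a nonempty, connected, relatively compact open subset of a smooth Riemannian manifold $M$. The case $\Omega=M$ is allowed. We write $|\cdot|$ for Riemannian volume, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and
$$\langle g\rangle=\frac1{|\Omega|}\int_\Omega g\,dx,\qquad g_\pm=\max(\pm g,0).$$
The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

The *target* is a probability density $f\in L^\infty(\Omega)$. We set
$$f_*=\operatorname{ess\,inf}f,\qquad S=\{f>0\},\qquad S_d=\{f\ge d\},\qquad s=|S|/|\Omega|.$$

Let $X_1,\dots,X_n$ be smooth vector fields on $M$ that satisfy the Chow–Rashevsky (Hörmander) condition. The space $WH^1(\Omega)$ consists of all $g\in L^2(\Omega)$ with $X_ig\in L^2(\Omega)$ for each $i$. Let $A\ge0$ be the self-adjoint operator of the closed form
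$$\omega(g)=\sum_{i=1}^n\|X_ig\|_2^2,\qquad g\in WH^1(\Omega).$$
Thus $A=\sum_iX_i^*X_i$ with zero-flux boundary conditions. Truncations and absolute values do not increase $\omega$, and $A1=0$. Hence $\mathcal T(t)=e^{-tA}$ is positive, preserves constants and integrals, and is a contraction on every $L^p(\Omega)$ [13], [14].

We use Hörmander's subelliptic estimate [15], [16]: for each $\zeta\in C_c^\infty(\Omega)$ there is $\epsilon>0$ such that $g\mapsto\zeta g$ is bounded from $WH^1(\Omega)$ to the fractional Sobolev space $H^\epsilon$.

**Lemma II.1.** *If $(g_j)$ is bounded in $L^2(\Omega)$ and $\omega(g_j)\to0$, then a subsequence converges in $L^1(\Omega)$ to a constant.*

*Proof.* By the subelliptic estimate and Rellich's theorem, a subsequence converges in $L^2_{\rm loc}(\Omega)$ to some $g$. It converges in $L^1(\Omega)$ because it is bounded in $L^2(\Omega)$ and $|\Omega|<\infty$. The limit satisfies $X_ig=0$ for all $i$. It is therefore smooth by hypoellipticity and constant by the Chow–Rashevsky theorem. ∎

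The following assumption is used only from Section IV onward.

**Assumption II.2 (Ultracontractivity).** *For each $t>0$, the operator $\mathcal T(t)$ is bounded from $L^1(\Omega)$ to $L^\infty(\Omega)$.*

This holds whenever $WH^1(\Omega)$ embeds continuously in $L^p(\Omega)$ for some $p>2$ [14, Sec. 2.4]. In particular, it holds on compact manifolds without boundary and for the Laplacian on bounded Lipschitz domains.

Under Assumption II.2, $\mathcal T(t)$ is compact and $A$ has discrete spectrum. By Lemma II.1, the kernel of $A$ consists of the constants. So there is $\mu>0$ such that
$$\mu\|g-\langle g\rangle\|_2^2\le\omega(g)\le\mu^{-1}\|Ag\|_2^2,\tag{1}$$
and $\|\mathcal T(t)g-\langle g\rangle\|_\infty\le Ce^{-\mu t}\|g\|_1$ for $t\ge1$. Consequently,
$$\Gamma:=\int_0^\infty\|\mathcal T(t)-\langle\cdot\rangle\|_{L^\infty\to L^\infty}\,dt<\infty,$$
and there is $T_0>0$ such that
$$\tfrac12\langle g\rangle\le\mathcal T(T_0)g\le2\langle g\rangle\qquad\text{for all }g\ge0.\tag{2}$$

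## III. STABILIZATION WHEN MOVING AGENTS ARE COUNTED

Let $u$ and $v$ be the densities of moving and motionless agents. If agents stop at rate $q_1$ and restart at rate $q_2$, then the state $\mathbf y=(u,v)$ satisfies the model of [1]:
$$u_t=-Au-h,\qquad v_t=h,\qquad h=q_1u-q_2v.\tag{3}$$
For $\alpha>0$, we consider the feedback
$$q_i=r_i(\sigma),\qquad \sigma=\alpha u+v-f.\tag{4}$$
The functions $r_1,r_2:\mathbb R\to[0,\beta]$ are Lipschitz with constant $L$. We assume that $r_1$ is positive exactly on $(-\infty,0)$ and $r_2$ is positive exactly on $(0,\infty)$. They need not be monotone. Note that
$$h_+=r_1(\sigma)u,\qquad h_-=r_2(\sigma)v,\qquad \sigma h\le0.$$

A state is *admissible* if $u,v\in L^\infty(\Omega)$ are non-negative and $\int_\Omega(u+v)\,dx=1$. All initial states $\mathbf y^0=(u^0,v^0)$ are assumed admissible. We write $\mathbf y^d=(0,f)$, and we say that the swarm *comes to rest* if $\|u(t)\|_1\to0$.

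**Problem III.1.** *For which weights $\alpha$ does the feedback (4) stabilize the total density $u+v$ at $f$, whatever the rates $r_1,r_2$? When does the swarm come to rest, and how quickly?*

**Remark III.2 (Loss of monotonicity).** At a point where $v=f>0$ and $u>0$, we have $v_t=-r_2(\alpha u)f<0$. Passing agents therefore dislodge agents that are correctly placed, and $|v-f|$ can increase. Oscillation is also to be expected. If $\alpha=1$ and $h$ is replaced by $-k\sigma$, then $\sigma_{tt}+A\sigma_t+kA\sigma=0$, and the low modes oscillate when $k$ is large.

We will use the quantities
$$w=f-v,\qquad m=\langle u\rangle,\qquad U(t)=\int_0^tu\,dt',\qquad \tau(t)=\int_0^tm\,dt'.$$
Then $\sigma=\alpha u-w$ and $\sigma_-\le f$. Every admissible state satisfies
$$\langle w\rangle=m,\qquad \|\sigma_-\|_1=\|\sigma_+\|_1+(1-\alpha)\|u\|_1.\tag{5}$$
Let $B$ be a common upper bound for $u^0$, $v^0$ and $f$.

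**Lemma III.3.** *The system (3)–(4) has a unique global mild solution that is bounded on bounded time intervals. The solution remains admissible, $v\le\max(v^0,f)$, and*
$$AU=u^0+v^0-u-v.\tag{6}$$
*Moreover, $m'\ge-\beta m$. If $\mathbf y^0\ne\mathbf y^d$, then $m(t)>0$ for all $t>0$.*

*Proof.* The reaction term is locally Lipschitz in $L^\infty$, and $\mathcal T(t)$ is an $L^\infty$-contraction. The contraction principle gives a unique local solution, which is continuous with values in $L^2$.

Regard $q_1,q_2\in[0,\beta]$ as given coefficients. The linear system for $e^{\beta t}\mathbf y$ has non-negative reaction coefficients, so its Picard iterates are non-negative. Hence $u,v\ge0$. Since $h\le0$ wherever $v\ge f$, we have $v\le\max(v^0,f)$. It follows that $u\le B+\beta Bt$, so the solution is global.

Adding the two equations and integrating in time gives (6) and conservation of mass. Also, $m'=-\langle h\rangle\ge-\beta m$. If $m(t)=0$ for some $t>0$, then $u=0$ on $[0,t]$, and so $h=0$ there. This forces $v^0\le f$, and then $v^0=f$ because both have mass one. ∎

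Since $h$ is locally bounded in time, maximal $L^2$-regularity applies [17, Ch. III]. It states that $u_t,Au\in L^2_{\rm loc}((0,\infty);L^2(\Omega))$, and that $\omega(u)$ is integrable near $t=0$ and locally absolutely continuous for $t>0$, with derivative $2(Au,u_t)$. We choose representatives of $u$ and $v$ that are locally absolutely continuous in $t>0$ for almost every $x$. Pointwise arguments refer to these representatives.

### A. Stability Analysis

In this subsection, $0<\alpha\le1$. We write the reaction term in the variables $(\sigma,v)$ and integrate it in $\sigma$ with $v$ held fixed:
$$G=\int_0^\sigma\Big(r_2(\xi)v-r_1(\xi)\frac{\xi+f-v}{\alpha}\Big)d\xi,\qquad R(\sigma)=\int_0^\sigma\Big(\frac{r_1(\xi)}\alpha+r_2(\xi)\Big)d\xi.$$
Explicitly,
$$G=\begin{cases}v\,R(\sigma),&\sigma\ge0,\\[2pt] \displaystyle\int_\sigma^0r_1(\xi)\Big(u+\frac{\xi-\sigma}\alpha\Big)d\xi,&\sigma\le0.\end{cases}\tag{7}$$
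The function $\Phi(a)=\alpha^{-1}\int_0^ar_1(-\xi)(a-\xi)\,d\xi$ is convex and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$. For admissible states,
$$\Phi(\sigma_-)\le G\le\alpha^{-1}L\max(f,v)\,\sigma^2.\tag{8}$$
Define
$$E(\mathbf y)=\frac\alpha2\,\omega(u)+\int_\Omega G\,dx.$$

**Proposition III.4 (Lyapunov Functional).** *Along every solution, $E$ is locally absolutely continuous on $(0,\infty)$ and $E'=-D$, where*
$$D=\alpha\|Au\|_2^2+(1-\alpha)\|h\|_2^2+\int_\Omega|R(\sigma)|\,|h|\,dx.\tag{9}$$

*Proof.* As a function of $(\sigma,v)$, $G$ is continuously differentiable, with $G_\sigma=-h$ and $G_v=R(\sigma)$. From (3), $\sigma_t=-\alpha Au+(1-\alpha)h$. The chain rule gives
$$E'=\alpha(Au,-Au-h)-\big(h,-\alpha Au+(1-\alpha)h\big)+(R(\sigma),h).$$
The two terms containing $(Au,h)$ cancel. Since $R(\sigma)$ has the sign of $\sigma$ and $\sigma h\le0$, the last term equals $-\int_\Omega|R(\sigma)||h|\,dx$. ∎

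The relevant set of equilibria is
$$\mathcal Y_\alpha=\begin{cases}\{\mathbf y^d\},&\alpha<1,\\ \{(a,f-a):a\in[0,f_*]\},&\alpha=1.\end{cases}$$
Every state in $\mathcal Y_\alpha$ has total density $f$. Distances to $\mathcal Y_\alpha$ are taken in $L^1(\Omega)\times L^1(\Omega)$.

**Lemma III.5.** *If $\mathbf y^j$ are admissible states with $E(\mathbf y^j)\to0$, then $\operatorname{dist}(\mathbf y^j,\mathcal Y_\alpha)\to0$.*

*Proof.* By (8) and Jensen's inequality, $\|\sigma^j_-\|_1\to0$. By (5), $\|\sigma^j\|_1\to0$ and $(1-\alpha)\|u^j\|_1\to0$. This settles the case $\alpha<1$.

If $\alpha=1$, then $u^j\le f+\sigma^j_+$. Hence $u^j-\min(u^j,\|f\|_\infty)\to0$ in $L^1$. Apply Lemma II.1 to these truncations. Every subsequence of $(u^j)$ has a further subsequence that converges in $L^1$ to a constant $a$, and $0\le a\le f$ almost everywhere. Along it, $v^j=f+\sigma^j-u^j\to f-a$. ∎

It remains to show that $E\to0$. We have no compactness for $v$, and on a rough domain we have no time-uniform bound for $u$ in $L^2$. The following averaged bound is enough. It is an instance of the standard $L^2$ estimate for systems with control of mass [18].

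**Lemma III.6.** *For every $T>0$, we have $\int_0^T\|u\|_2^2\,dt\le2BT$.*

*Proof.* Pairing (6) with $u=U_t$ gives
$$\|u\|_2^2+\tfrac12\tfrac{d}{dt}\omega(U)=(u^0+v^0-v,u)\le2B.$$
Integrate this inequality, using $U(0)=0$. ∎

**Theorem III.7 (Global Asymptotic Stability).** *Let $0<\alpha\le1$.*

1. *Every solution of (3)–(4) satisfies $E(t)\to0$ and $\operatorname{dist}(\mathbf y(t),\mathcal Y_\alpha)\to0$. In particular, $\|u(t)+v(t)-f\|_1\to0$. If $\alpha<1$ or $f_*=0$, then $\mathbf y(t)\to\mathbf y^d$ in $L^1$.*
2. *For all $B\ge\|f\|_\infty$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $u^0,v^0\le B$ and $\operatorname{dist}(\mathbf y^0,\mathcal Y_\alpha)\le\delta$, then $\operatorname{dist}(\mathbf y(t),\mathcal Y_\alpha)\le\epsilon$ for all $t\ge0$.*

*Proof.* 1) By Lemma III.6, $\|u\|_2^2\le8B$ on at least half of each interval $[T,2T]$. Since $\int_1^\infty D\,dt<\infty$, there are times $t_j\to\infty$ with $\|u(t_j)\|_2^2\le8B$ and $D(t_j)\to0$. A superscript $j$ will denote evaluation at $t_j$. We have
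$$\omega(u^j)\le\|Au^j\|_2\|u^j\|_2\to0.$$
By Lemma II.1, we may assume that $u^j\to a$ in $L^1$ for a constant $a\ge0$.

First consider the set where $\sigma^j>0$. On it, $G=vR(\sigma)$ and $|R(\sigma)h|=r_2(\sigma)G$. Splitting it at the levels $\sigma^j=\eta$ and $\sigma^j=1/\eta$, with $0<\eta<1$, gives
$$\int_{\{\sigma^j>0\}}G^j\,dx\le BL|\Omega|\eta^2+\frac{D(t_j)}{\min_{[\eta,1/\eta]}r_2}+B\beta\eta\|\sigma^j\|_2^2.$$
Letting $j\to\infty$ and then $\eta\to0$ shows that the left side tends to zero. It follows that $\min(v^j,\sigma^j_+)\to0$ in measure, and hence in $L^1$, since this function is bounded by $B$.

Next we show that $\|\sigma^j_-\|_1\to0$. Suppose $a>0$. For each $\eta>0$, the function $|R(\sigma^j)h^j|$ has a positive lower bound, independent of $j$, on the set $\{\sigma^j\le-\eta,\ u^j\ge a/2\}$. So $\sigma^j_-\to0$ in measure, and the claim follows from $\sigma^j_-\le f$. Suppose instead that $a=0$. Then
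$$\sigma^j_+\le\alpha u^j+\min(v^j,\sigma^j_+)\to0\quad\text{in }L^1,$$
and the claim follows from (5).

By (8), $\int_{\{\sigma^j<0\}}G^j\,dx\le C\|\sigma^j_-\|_1\to0$. We have proved that $E(t_j)\to0$. Since $E$ is non-increasing, $E(t)\to0$, and Lemma III.5 applies.

2) Choose $\mathbf y^*=(a,f-a)\in\mathcal Y_\alpha$ within distance $\delta$ of $\mathbf y^0$. Then $\|\mathbf y^0-\mathbf y^*\|_2^2\le B\delta$. On $[0,1]$ the solution is bounded by $(1+\beta)B$, the reaction term is Lipschitz on this range, and it vanishes at $\mathbf y^*$. The $L^2$ energy identity and Gronwall's inequality give
$$\sup_{0\le t\le1}\|\mathbf y(t)-\mathbf y^*\|_2^2+\int_0^1\omega(u)\,dt\le C\delta,$$
where $C$ depends on the initial state only through $B$. By (8), $E(t)\le\int_0^1E\,dt'\le C\delta$ for all $t\ge1$. Lemma III.5 completes the proof. ∎

## IV. THE RESIDUAL MOTION

From now on, Assumption II.2 is in force. Where indicated, we also use the following assumption.

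**Assumption IV.1.** *There are $k_1,k_2,\xi_0>0$ such that $r_1(\xi)=k_1\xi_-$ and $r_2(\xi)=k_2\xi_+$ for $|\xi|\le\xi_0$.*

We first record a consequence of Duhamel's formula. If $u\ge0$ and $-a_1u\le u_t+Au\le a_2u+b$ for constants $a_1,a_2,b\ge0$, then
$$e^{-a_1t}\mathcal T(t)u(t_0)\le u(t_0+t)\le e^{a_2t}\big(\mathcal T(t)u(t_0)+bt\big).\tag{10}$$

**Lemma IV.2.** *For any $\alpha>0$, solutions of (3)–(4) have the following properties.*

*(a) The norm $\|u(t)\|_\infty$ is bounded by a constant that depends only on $A$, $B$, $L$ and $\alpha$.*

*(b) For $0<\epsilon\le t$,*
$$\|(u-m)(t)\|_\infty\le C_\epsilon\|(u-m)(t-\epsilon)\|_1+2\epsilon\sup_{[t-\epsilon,t]}\|h\|_\infty.$$

*(c) The function $U-\tau$ is bounded in $L^\infty$. It converges in $L^\infty$ if $u+v$ does.*

*(d) If $\tau(t)\to\infty$, then $\limsup\|w_+\|_\infty\le\alpha\limsup\|u\|_\infty$.*

*(e) If $v^0\le f$, then $0\le w\le f$ and $|h|\le Cu$. Moreover, $u\le C\|u^0\|_\infty$ for $t\le T_0$, and $cm\le u\le Cm$ for $t\ge T_0$. These constants do not depend on the initial state.*

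*Proof.* For (a), use $-h\le LB(\alpha u+B)$ in (10) over time intervals of length at most one, together with $\|u\|_1\le1$ and Assumption II.2. Part (b) is Duhamel's formula for $u-m$ on $[t-\epsilon,t]$. Part (c) follows from (6) and the identity
$$U-\tau=\int_0^\infty\big(\mathcal T(t')-\langle\cdot\rangle\big)AU\,dt'.$$

For (d), let $\bar u=\limsup\|u\|_\infty$ and $\epsilon>0$. At large times, wherever $w\ge\alpha\bar u+2\epsilon$, we have $-\|f\|_\infty\le\sigma\le-\epsilon$ and hence $w_t\le-c_\epsilon u$. By (c), $U\to\infty$ uniformly. Therefore $w\le\alpha\bar u+2\epsilon$ almost everywhere after a finite time.

For (e), Lemma III.3 gives $w\ge0$. Thus $\sigma_+\le\alpha u$, and $|h|\le L\max(1,\alpha)\|f\|_\infty u$. In particular, $|m'|\le Cm$. Now apply (10) and (2). ∎

The bound in (a) does not depend on $\beta$. Hence, under Assumption II.2, our results also cover the unsaturated rates $r_1=k_1\xi_-$ and $r_2=k_2\xi_+$ used in [1, Sec. V-B]. It suffices to saturate them outside the range visited by $\sigma$.

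### A. Targets Bounded Away from Zero

**Theorem IV.3 (Persistent Motion).** *Let Assumptions II.2 and IV.1 hold. Let $\alpha=1$, $f_*>0$ and $\mathbf y^0\ne\mathbf y^d$. Then there is a constant $m_\infty\in(0,f_*]$ such that $u(t)\to m_\infty$ in $L^\infty$ and $v(t)\to f-m_\infty$ in $L^1$. If $m_\infty<f_*$, then both converge exponentially fast in $L^2$.*

*Proof.* Theorem III.7 and Lemma IV.2(a),(b) give $\|u-m\|_\infty\to0$ and $\limsup m\le f_*$. Since $\sigma$ is bounded, there is $k>0$ such that $r_1(\xi)+r_2(\xi)\ge k|\xi|$ for $|\xi|\le\sup_t\|\sigma\|_\infty$.

Wherever $\sigma>0$, we have $v>f_*-u$. Also $\langle\sigma_+\rangle=\langle\sigma_-\rangle$ by (5). Therefore, whenever $\|u\|_\infty\le f_*$,
$$m'=\langle h_-\rangle-\langle h_+\rangle\ge\big(kf_*-(k+L)\|u\|_\infty\big)\langle\sigma_+\rangle.$$
At large times, this gives $m'\ge0$ whenever $m\le kf_*/(2(k+L))$. Since $m>0$, we conclude that $\liminf m>0$.

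To prove that $m$ converges, we perturb the energy by a cross term, as is customary for damped wave equations [19]. Fix $0<a<b<f_*$. Consider a time interval, beginning at a sufficiently large $t_0$, on which $a\le m\le b$. On this interval $u\ge a/2$, and $v\ge(f_*-b)/2$ wherever $\sigma>0$. Hence
$$-\sigma h\ge c\sigma^2,\qquad c\sigma^2\le G\le C\sigma^2,$$
with constants independent of the interval.

Let $J=(\sigma,u)=(\sigma,u-m)$. By (1), $|J|\le CE$. Using $\sigma_t=-Au$ and (1) again,
$$J'=-\omega(u)-(\sigma,Au)-(\sigma,h)\ge c\|\sigma\|_2^2-C\|Au\|_2^2.$$
Since $E'\le-\|Au\|_2^2$, for a small fixed $\epsilon>0$ the functional $E-\epsilon J$ is comparable to $E$ and satisfies $(E-\epsilon J)'\le-cE$. Thus, on the interval,
$$E(t)\le CE(t_0)e^{-c(t-t_0)}.\tag{11}$$
Because $|m'|\le C\|\sigma\|_2\le C\sqrt E$, the variation of $m$ over the interval is at most $C\sqrt{E(t_0)}$. This tends to zero as $t_0\to\infty$.

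Hence $m$ cannot cross $[a,b]$ at arbitrarily large times. Since $a$ and $b$ were arbitrary, $m$ has a limit $m_\infty\in(0,f_*]$. If $m_\infty<f_*$, then (11) holds on a half-line, and exponential convergence follows. ∎

Under the assumptions on the diffusion and the rates in this theorem, for $\alpha=1$ and $\mathbf y^0\ne\mathbf y^d$, Theorems III.7 and IV.3 show that **the swarm comes to rest if and only if $f_*=0$.**

### B. The Rate at Which the Swarm Comes to Rest

Until Theorem IV.6, suppose that Assumption IV.1 holds and that
$$0<\alpha\le1,\qquad v^0\le f,\qquad \mathbf y^0\ne\mathbf y^d,\qquad m(t)\to0.$$
By Lemma IV.2(e) and (5), there is $C_1>0$ such that for $t\ge T_0$,
$$\langle h_+\rangle\le L\langle uw\rangle\le C_1m^2,\qquad\text{and so}\qquad(1/m)'\le C_1.\tag{12}$$
It follows that $\tau\to\infty$. By Lemma IV.2(d),(e), $\|u\|_\infty+\|w\|_\infty\to0$. By Lemma IV.2(c), $U-\tau$ converges in $L^\infty$ to a function $\phi$. Fix $t_1\ge T_0$ after which $|\sigma|\le\xi_0$, and set
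$$\chi=e^{k_1(U-\phi)},\qquad p=w\chi,\qquad P=\langle p\rangle,\qquad Q(t)=k_1\alpha\int_0^tm^2e^{k_1\tau}\,dt'.$$
The function $\chi e^{-k_1\tau}$ is bounded above and away from zero, and it tends to $1$ uniformly. In particular, $P$ is comparable to $me^{k_1\tau}$, and their ratio tends to $1$.

For $t\ge t_1$, we have $w_t=-k_1u\sigma_-+k_2v\sigma_+$. Since $\sigma+w=\alpha u$, this gives
$$p_t=\chi\big(k_1\alpha u^2+(k_2v-k_1u)\sigma_+\big).\tag{13}$$
We use three consequences of (13).

- **(P1)** $p_t\ge0$, since $\sigma_+\le\alpha u$. So $P$ is non-decreasing and $P\ge P(t_1)>0$.
- **(P2)** $p_t=k_1\alpha u^2\chi$ wherever $\sigma\le0$, and $p\le\alpha u\chi$ wherever $\sigma\ge0$.
- **(P3)** For each $d>0$ and all large $t$, $p_t\ge k_1\alpha u^2\chi$ on $S_d$, since $k_2v\ge k_1u$ there.

**Lemma IV.4.** *For $t\ge t_1$, we have $w\le Cm$.*

*Proof.* By Lemma IV.2(e), $k_1\alpha u^2\chi$ is comparable to $Q'$. Applying (P3) with $|S_d|>0$ gives $P\ge cQ-C$. Hence $Q\le CP$ by (P1).

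Fix $x$ and $t$. Let $t'$ be the last time in $[t_1,t]$ at which $\sigma(x,t')\ge0$, or $t'=t_1$ if there is none. By (P2), $p(x,t)\le p(x,t')+CQ(t)$. In both cases, $p(x,t')\le CP(t')\le CP(t)$. Thus $p\le CP$, and division by $\chi$ proves the lemma. ∎

Restarts could occur in bursts that make $u$ uneven. The next lemma excludes this by estimating $E$ at times when $m$ reaches a new minimum.

**Lemma IV.5.** *For large $t$, we have $E\le Cm^3$. Consequently, $u/m\to1$ in $L^\infty$.*

*Proof.* Let $t$ be so large that $m(t)\le m(t_1)/2$. Let $t^*$ minimize $m$ on $[t_1,t]$, and put $m^*=m(t^*)$. Let $I$ be the interval of length $1/(2C_1m^*)$ that ends at $t^*$. By (12), $I\subset[t_1,t]$ and $m\le2m^*$ on $I$.

The value of $m$ at the right endpoint of $I$ does not exceed its value at the left endpoint. Since $m'=\langle h_-\rangle-\langle h_+\rangle$,
$$\int_I\langle h_-\rangle\,dt'\le\int_I\langle h_+\rangle\,dt'\le2m^*.$$
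On $I$ we have $u+|\sigma|\le Cm^*$, by Lemmas IV.2(e) and IV.4. Integrating the inequality $\frac12\frac d{dt}\|u\|_2^2+\omega(u)\le(h_-,u)$ gives $\int_I\omega(u)\,dt'\le C(m^*)^2$.

By (7), $G=\frac12\sigma h_-\le Cm^*h_-$ wherever $\sigma\ge0$, and $G\le C(m^*)^3$ wherever $\sigma\le0$. Therefore $\int_IE\,dt'\le C(m^*)^2$. Since $E$ is non-increasing,
$$E(t)\le E(t^*)\le2C_1m^*\int_IE\,dt'\le C(m^*)^3\le Cm(t)^3.$$

By (1), $\|u-m\|_1\le Cm^{3/2}$. Since $|h|\le Cm$ and $|m'|\le Cm$, Lemma IV.2(b) gives
$$\|u/m-1\|_\infty\le C_\epsilon m^{1/2}+C\epsilon$$
for $0<\epsilon\le1$ and large $t$. Let $t\to\infty$ and then $\epsilon\to0$. ∎

**Theorem IV.6 (Exact Decay Rate).** *Let Assumptions II.2 and IV.1 hold. Let $0<\alpha\le1$, $v^0\le f$ and $\mathbf y^0\ne\mathbf y^d$. If $\alpha s<1$, then as $t\to\infty$,*
$$t\,u(t)\to\frac1{k_1(1-\alpha s)}\ \text{ in }L^\infty,\qquad t\,(f-v(t))\to\frac{\mathbf 1_S}{k_1s(1-\alpha s)}\ \text{ in }L^1.\tag{14}$$
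*If $\alpha s=1$, then $t\|u(t)\|_1\to\infty$.*

*Proof.* If $\alpha=1$ and $f_*>0$, then $s=1$ and Theorem IV.3 applies. In every other case, $m\to0$ by Theorem III.7, so the preceding analysis is available.

By (P1), $Q'\ge cmP\ge cm$, so $Q\to\infty$. By Lemma IV.5,
$$k_1\alpha u^2\chi/Q'\to1,\qquad u\chi/P\to1\qquad\text{uniformly}.\tag{15}$$
Integrating (P3) gives $\liminf p/Q\ge1$ on each $S_d$, and hence almost everywhere on $S$. By Fatou's lemma, $\liminf P/Q\ge s$.

Suppose $\alpha s<1$. Fix $\eta>1$ with $\eta\alpha s<1$. Choose $t_2\ge t_1$ after which both ratios in (15) are at most $\eta$, and define
$$Z(t)=\max_{t_2\le t'\le t}\big(\alpha P(t')-Q(t')\big)_+.$$
If $t'$ is the last time in $[t_2,t]$ at which $\sigma(x,t')\ge0$, then (P2) gives
$$p(x,t)\le\eta\alpha P(t')+\eta\big(Q(t)-Q(t')\big).$$
If there is no such time, then $p(x,t)\le p(x,t_2)+\eta Q(t)$. In both cases,
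$$p\le C_\eta+\eta(Q+Z).\tag{16}$$
Since $p=0$ outside $S$, averaging (16) gives $\alpha P-Q\le C_\eta+\eta\alpha sZ$. As $Z$ is non-decreasing, it follows that $Z\le C_\eta/(1-\eta\alpha s)$.

Now (16) yields $\limsup\|p\|_\infty/Q\le\eta$. Letting $\eta\downarrow1$ and using the lower bound, we obtain $p/Q\to\mathbf 1_S$ in $L^1$.

Put $z=Qe^{-k_1\tau}$. We have shown that $w/z\to\mathbf 1_S$ in $L^1$, and so $m/z\to s$. The definition of $Q$ gives $z'=k_1m(\alpha m-z)$, that is,
$$\Big(\frac1z\Big)'=k_1\frac mz\Big(1-\alpha\frac mz\Big).\tag{17}$$
The right side tends to $k_1s(1-\alpha s)$. Hence $tz\to1/(k_1s(1-\alpha s))$, and (14) follows with the help of Lemma IV.5.

If $\alpha s=1$, then $\alpha=s=1$, and the lower bound gives $\liminf m/z\ge1$. By (17), $\limsup(1/z)'\le0$. Thus $tz\to\infty$, and so $tm\to\infty$. ∎

For $\alpha=1$ and $s<1$, (14) implies
$$\lim_{t\to\infty}t\,\|u(t)+v(t)-f\|_1=\frac{2|\Omega|}{k_1}.\tag{18}$$
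Within the scope of the theorem, this constant does not depend on the target, the vector fields, the restart gain, or the initial state. The uniform deficit profile in (14) is an effect of counting moving agents. When $\alpha=0$, the deficit $f-v$ stays zero wherever it starts at zero, so no profile independent of the initial state can exist.

### C. A Feedback of the Total Density That Always Stops the Swarm

The integral $\int_0^\infty\|u\|_1\,dt$ is the mean time that an agent spends in motion. It is infinite in Theorems IV.3 and IV.6. Neither this nor the persistent motion is forced by the sensor. Consider the feedback
$$q_1=\beta\min\Big(1,\frac f{u+v}\Big),\qquad q_2=\beta-q_1,\tag{19}$$
with $q_1=\beta$ where $u+v=0$. It is a finite-rate version of the divisible sandpile rule [20], in which only the mass above capacity moves.

**Proposition IV.7.** *Let Assumption II.2 hold. Under (19), the state $\mathbf y^d$ is globally asymptotically stable in $L^1$ among admissible states, and*
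$$\int_0^\infty\|u\|_1\,dt\le2\beta^{-1}e^{\beta T_0}|\Omega|\,\|f\|_\infty.$$

*Proof.* We have $h=q_1(u+v)-\beta v=\beta\min(u,w)$. Global admissible solutions exist as in Lemma III.3, and
$$(w_-)_t=-\beta w_-,\qquad(w_+)_t=-\beta\min(u,w_+).$$
So $|w|$ is non-increasing at each point. Since $\|u\|_1\le\|w\|_1$, Lyapunov stability follows as in [1].

Let $\mathbf y^0\ne\mathbf y^d$. Then $W=\|w_+\|_\infty$ is positive and Lipschitz in time. For $t\ge T_0$, put $b(t)=\frac12e^{-\beta T_0}m(t-T_0)$. By (10) and (2), $u\ge b$, and hence $W\ge m\ge b$. It follows that $\min(u,w_+)\ge bw_+/W$. For $T_0\le t'\le t$, this gives
$$W(t)\le W(t')\exp\Big(-\beta\int_{t'}^t\frac bW\Big).$$
Thus $W'\le-\beta b$ almost everywhere. Integrating and using $W\le\|f\|_\infty$ proves the stated bound. Since $m'\ge-\beta m$, integrability implies $m\to0$. Finally, $\|w\|_1=\|u\|_1+2\|w_-\|_1\to0$. ∎

## V. INSTABILITY WHEN MOVING AGENTS ARE OVERCOUNTED

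We return to the feedback (4), now with $\alpha>1$. The next theorem uses initial states whose total density is exactly $f$ and in which only a small fraction of the agents move.

**Theorem V.1 (Instability).** *Let Assumptions II.2 and IV.1 hold, and let $\alpha>1$. There is $k^*\ge0$, depending only on $A$, $f$ and $\alpha$, with the following property. If $k_2>k^*$, then the solutions $(u^\delta,v^\delta)$ with initial states $(\delta f,(1-\delta)f)$ satisfy*
$$\inf_{0<\delta\le1}\ \sup_{t\ge0}\|u^\delta(t)\|_1>0.$$
*If, in addition, $f$ is not constant, then*
$$\inf_{0<\delta\le1}\ \sup_{t\ge0}\|u^\delta(t)+v^\delta(t)-f\|_1>0.$$
*If $\alpha s>1$, one can take $k^*=0$.*

*Proof.* Choose $\gamma\in(1,\alpha)$ and $d>0$ with $|S_d|>0$. Approximating $\mathbf 1_{S_d}$ in $L^2$, we find $g\in WH^1(\Omega)$ with $\int_\Omega(1-\gamma\mathbf 1_{S_d})g^2\,dx<0$. For sufficiently large $\lambda>0$, the operator
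$$H=A+\lambda(1-\gamma\mathbf 1_{S_d})$$
therefore has a negative lowest eigenvalue $-\nu$. Since $\omega(|g|)\le\omega(g)$ for every $g$, there is a corresponding eigenfunction $\psi\ge0$. Set
$$k^*=\frac{2\gamma\lambda}{d(\alpha-\gamma)},\qquad\kappa=\frac{k_2d}2.$$
Then $k_2>k^*$ implies $\alpha\kappa/(\lambda+\kappa)\ge\gamma$. If $\alpha s>1$, we can arrange that $\gamma|S_d|>|\Omega|$ and take $g=1$. In that case $\lambda$ can be arbitrarily small, so every $k_2>0$ is covered.

Fix $\eta>0$ with $\alpha\eta\le\min(\xi_0,d/2)$ and $L\eta\le\kappa$. Suppose that one of the solutions satisfies $u\le\eta$ at all times. We have $w(0)=u^0$, and $w_t\le0$ wherever $w\ge\alpha\eta$. Hence $0\le w\le\alpha\eta$ and $|\sigma|\le\xi_0$. On $S_d$, we have $v\ge d/2$. Considering the two signs of $\sigma$ separately gives
$$w_t\ge\kappa(\alpha u-w)\qquad\text{on }S_d.$$

Let $\hat u=\int_0^\infty e^{-\lambda t}u\,dt$, and define $\hat w$ in the same way. The last inequality gives $(\lambda+\kappa)\hat w\ge\alpha\kappa\hat u$ on $S_d$. Thus $\hat w\ge\gamma\mathbf 1_{S_d}\hat u$ on $\Omega$. Equation (6) reads $AU=w-u$, so $A\hat u=\lambda(\hat w-\hat u)$. It follows that $H\hat u\ge0$, and
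$$0\le(H\hat u,\psi)=-\nu(\hat u,\psi).$$
This is impossible, because $\hat u$ has a positive lower bound by Lemma IV.2(e).

Therefore $\sup_t\|u^\delta\|_\infty>\eta$ for every $\delta$. Since $\|u^0\|_\infty=\|f\|_\infty\|u^0\|_1$, Lemma IV.2(e) gives $\sup_t\|u^\delta\|_\infty\le C\sup_t\|u^\delta\|_1$, with $C$ independent of $\delta$. This proves the first assertion.

Suppose the second assertion fails along a sequence $\delta_j$. Shift the $j$th solution in time so that its moving mass at time $0$ exceeds a fixed positive number. By Lemma IV.2(a), the shifted solutions and their reaction terms are uniformly bounded. Since $\mathcal T(t)$ is compact, Duhamel's formula and the Arzelà–Ascoli theorem give a subsequence along which $u^j\to u$ in $C([1,2];L^2)$. Then $v^j\to f-u$ in the same space.

The limit solves (3)–(4) on $[1,2]$ with $u+v=f$. Hence $Au=0$, so $u=m(t)$. The bound $m'\ge-\beta m$ for the shifted solutions shows that the limit has $m>0$. The equation for $v$ now reads
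$$m'=r_2\big((\alpha-1)m\big)\,\big(f(x)-m\big)$$
for almost every $x$. This forces $f$ to be constant. ∎

Theorems III.7 and V.1 answer the first question of Problem III.1. Under Assumption II.2, for any non-constant target and any $\alpha>0$, **the total density is stabilized for all choices of the rates if and only if $\alpha\le1$.** The next result shows that the gain condition in Theorem V.1 cannot be dropped when $\alpha s<1$.

**Proposition V.2 (Stability at Low Gain).** *Let Assumption II.2 hold, let $\alpha>1$, and suppose that*
$$\theta:=\alpha\big(s+\Gamma L\|f\|_\infty\big)<1.$$
*Then $\mathbf y^d$ is Lyapunov stable in $L^\infty$, and every solution of (3)–(4) converges to $\mathbf y^d$ in $L^1$.*

*Proof.* Wherever $v\ge f+\epsilon$, we have $v_t\le-c_\epsilon<0$, because $\sigma$ is bounded and at least $\epsilon$. Thus $\|w_-\|_\infty\to0$. Moreover,
$$m\le s\|w_+\|_\infty,\qquad|h|\le L\big(\|f\|_\infty+\|w_-\|_\infty\big)\big(\alpha\|u\|_\infty+\|w_-\|_\infty\big).$$
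Let $\bar u=\limsup\|u\|_\infty$. Duhamel's formula gives
$$\limsup\|u-m\|_\infty\le\Gamma L\|f\|_\infty\,\alpha\bar u.$$
If $\tau\to\infty$, then $\limsup m\le s\alpha\bar u$ by Lemma IV.2(d). If $\tau$ is bounded, then $m\to0$ because $m'\ge-\beta m$. In either case $\bar u\le\theta\bar u$, so $\bar u=0$. Hence $\|w\|_1=\|u\|_1+2\|w_-\|_1\to0$.

For stability, let $u^0\le\delta$ and $|v^0-f|\le\delta$, and now let $\bar u=\sup_t\|u\|_\infty$. Then $-\delta\le w\le\max(\delta,\alpha\bar u)$ at all times. The same estimates, with suprema in place of upper limits, give $\bar u\le(\theta+C\delta)\bar u+C\delta$ for $\delta\le1$. So $\bar u\le C\delta$ for small $\delta$, and $\|w\|_\infty\le C\delta$ as well. ∎

## VI. EXAMPLES

**Example VI.1 (Brockett integrator).** Let $X_1=\partial_1-x_2\partial_3$ and $X_2=\partial_2+x_1\partial_3$ on $\Omega=(0,100)^3$, and let $f$ be uniform on the eight balls used in [1, Sec. V-B]. This example lies outside the stability theorem for interacting agents in [1], which requires the Laplacian when a boundary is present. Since $f_*=0$, Theorem III.7 shows that for bounded rates and every $0<\alpha\le1$, the swarm converges to the target and comes to rest.

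**Example VI.2 (Underactuated system on the sphere).** Let $\Omega=S^2$ with surface measure, and let $X_1,X_2$ generate rotations about two coordinate axes. As in [1, Sec. V-B], let $f$ be uniform on the six caps $\{x_i^2\ge3/4\}$, and take $r_1=k\xi_-$ and $r_2=k\xi_+$. Then $s=3(1-\sqrt3/2)\approx0.402$. If all agents start in motion and $\alpha=1$, then (14) and (18) give
$$\|u(t)\|_1\sim\frac{4\pi}{(1-s)kt},\qquad\|u(t)+v(t)-f\|_1\sim\frac{8\pi}{kt}.$$
For $1<\alpha<1/s\approx2.49$, the target is stable when $k$ is small and unstable when $k$ is large. For $\alpha>1/s$, it is unstable for every $k$.

## VII. CONCLUSION

We have shown that the switching strategy of [1] reaches its target density even if the agents cannot recognize which neighbors are moving. In the ultracontractive case, equal weighting of moving and motionless neighbors is the exact limit of stability at all gains. At this limit, for rates that are piecewise linear near zero, a swarm that is not already at rest on the target stops precisely when the target is not bounded away from zero.

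Several questions remain open. We have not found the critical gain for $1<\alpha\le1/s$. We have also not found the decay rate when the initial motionless density exceeds the target somewhere, or when $\alpha=s=1$ and $f_*=0$. Finally, the cancellation in Proposition III.4 uses pointwise sensing, so a positive sensing radius and a finite number of agents require further analysis.
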